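# Tunability of Language Models: Precision Is Almost Free, Recall Is Quantized

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model is trained once and then sampled at many temperatures. We determine how much Precision and Recall one model can keep over an interval of temperatures, whatever its training loss. On sequences of length $L$, any model can be modified to have Precision exactly $1$ throughout the interval, at a PR-Curve slope of order $\sqrt L$, with an arbitrarily small loss of Recall. Recall behaves differently. For a stationary ergodic target and a fixed tolerance per token, the best worst-case Recall converges to one of $1,\frac12,\frac13,\dots$, and we locate every jump. For subexponential slopes, under a mild concentration assumption, we find the whole optimal PR-Curve with its exact constant. Two modified log-likelihood losses attain these limits. One of them yields the unique model that reproduces the target exactly when its temperature is drawn at random.

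## 1. Introduction

The decoding temperature is the usual way to trade quality against diversity in a language model. Verine et al. (2025) studied it through Precision and Recall. They found that heating often fails to improve Recall, and proposed changing the training loss so that the model responds better to temperature.

This leaves open how far a change of loss can go. Whatever the loss, training produces one set of logits, and those logits must serve every temperature that a user may choose. We therefore ask:

**Question 1.** *Which Precision and Recall can a single model keep across a range of temperatures?*

The answer cannot be read off token by token. The context carries information about the temperature at which it was sampled, so a model can react to its own temperature. We will see that this protects Precision, but forces different temperatures to cover different parts of the target. Such behavior has to be trained for, which raises a second question:

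**Question 2.** *Which losses attain the limits?*

We answer both at the population level, over all autoregressive models.

- **Precision is almost free.** Theorem 4.1 repairs the Precision of any model, for any target, at all temperatures of an interval at once.
- **Recall is quantized.** Theorem 4.3 characterizes the attainable Recall profiles, and shows that the best worst-case Recall is the reciprocal of an integer. Theorem 4.4 treats stricter tolerances. At a fixed slope, the optimum is of order $\sqrt{\log L/L}$.
- **Optimal losses.** Section 5 gives a loss for each regime. There are targets on which NLL, *GOLD* and *c-Div* have worst-case Recall tending to $0$, while the optimum tends to $1$.

## 2. Background

### 2.1 Models and temperature

The vocabulary $\mathcal V$ has size $V\ge2$, and logarithms are natural. For $q\in\mathcal P(\mathcal V)$ and $t>0$, the tempered distribution is $q^t(y)\propto q(y)^{1/t}$. A *model* is any $Q\in\mathcal P(\mathcal V^L)$, with conditionals $Q_{<l}=Q(\cdot\mid x_{<l})$. Zero probabilities are allowed. At temperature $t$ the model generates
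$$Q^t(x)=\prod_{l=1}^L Q^t_{<l}(x_l).$$
We write $H(q)$ for the entropy and $v(q)=\operatorname{Var}_{y\sim q}[\log q(y)]$ for the varentropy. Both are continuous on the simplex.

### 2.2 Precision and Recall

The PR-Curve of Sajjadi et al. (2018) consists of the Precision and Recall at each slope $\lambda>0$:
$$\alpha_\lambda(P\|Q)=\sum_x\min(\lambda P(x),Q(x)),\qquad \beta_\lambda(P\|Q)=\alpha_\lambda(P\|Q)/\lambda .$$
Thus $\alpha_\lambda=1$ exactly when $Q\le\lambda P$. At the slope $\lambda=e^{-rL}$, a sequence counts as fully covered if the model underestimates it by at most $r$ nats per token.

**Definition 2.1 (Tunable Recall).** Fix $0<a<b$ and put $w=\log(b/a)$. Define
$$R_L(\lambda)=\sup_Q\ \min_{t\in[a,b]}\beta_\lambda(P\|Q^t).$$
The best worst-case Precision is then $\lambda R_L(\lambda)$.

### 2.3 Targets

In asymptotic statements, $V$ is fixed and $P$ is the law of $L$ consecutive tokens of a stationary ergodic process. Let $\mathbf p$ be the random law of the next token given the infinite past. We assume
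$$\sigma^2:=\mathbb E\,v(\mathbf p)>0 .$$
This excludes only targets for which $\mathbf p$ is almost surely uniform on its support, and hence unaffected by temperature. For $x\sim P$ and every continuous function $F$ on the simplex, Breiman (1957) gives, in probability,
$$\frac1L\sum_{l}F(P_{<l})\to\mathbb E F(\mathbf p),\qquad -\frac1L\log P(x)\to \mathbb E H(\mathbf p)>0. \tag{1}$$

Two results also need a rate.

**Assumption (M).** For every $\eta>0$, $\;P\big(\,|\frac1L\sum_l v(P_{<l})-\sigma^2|>\eta\,\big)=o(L^{-1/2})$.

By Chebyshev's inequality, (M) holds for i.i.d. targets and for irreducible Markov chains of any finite order.

## 3. Related Works

The closest work is Verine et al. (2025). They prove $\alpha_\lambda(P\|Q^t)\le|\mathrm{Supp}(P)|V^{-L}e^{ZL/t}$, where $Z$ is the largest logit gap, and compute the PR-Curve of one artificial example. Their bound is uninformative when the target has full support or the logits are large. Our upper bounds need neither sparsity nor bounded logits, and they are attained. We know of no earlier result that optimizes over all models for a range of temperatures.

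Temperature sweeps were advocated as an evaluation by Caccia et al. (2020). Mattei and Loureiro (2026) show that heating can lower sequence entropy. La Rosa (2026) finds that sensitivity to temperature varies widely between models. Wu et al. (2025) and Orly et al. (2026) observe that different temperatures solve different problems. Comsa and Shanahan (2025) discuss a model inferring its temperature from its own text, and Basu et al. (2021) use feedback inside the decoder. Zhang et al. (2020) calibrate a fixed classifier by mixing temperatures.

Several of our tools come from elsewhere. Inverting a mixed softmax through a convex potential is classical in discrete choice (Berry, 1994; Galichon and Salanié, 2022), including with capacity constraints (Galichon and Hsieh, 2019). Doing so sequentially under a posterior resembles posterior matching (Shayevitz and Feder, 2011). Lemma B.3 follows the approach to sequential decisions of Algoet (1994). Appendix C.3 uses a Laplace expansion in the style of Clarke and Barron (1990).

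## 4. PR-Curves over a Range of Temperatures

The proofs for this section are in Appendix B.

### 4.1 Precision

**Theorem 4.1 (Precision can be repaired).** *Let $P,Q\in\mathcal P(\mathcal V^L)$ be arbitrary and let $0<\varepsilon\le1$. There is a model $\tilde Q$ such that*
$$\beta_\lambda(P\|\tilde Q^t)\ge\beta_\lambda(P\|Q^t)-\varepsilon\qquad\text{for all } t>0,\ \lambda>0,$$
$$\alpha_\lambda(P\|\tilde Q^t)=1\qquad\text{for all }t\in[a,b],\ \ \lambda\ge 5(w+1)(2+\log V)\sqrt L/\varepsilon .$$

For comparison, take a non-degenerate i.i.d. target and the perfect model $Q=P$. At any fixed $t\ne1$, its Precision is exponentially small at every polynomial slope. Theorem 4.4 will show that the order $\sqrt L$ cannot be lowered.

### 4.2 Recall at a fixed tolerance per token

The following quantity is the cost per token of serving two temperatures with the same logits.

**Definition 4.2 (Two-temperature cost).** For $\omega>0$, let
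$$D(\omega)=\max_{0<\gamma<1}\ \mathbb E\ \min_{q\in\mathcal P(\mathcal V)}\Big[(1-\gamma)\,\mathrm{KL}(\mathbf p\|q)+\gamma\,\mathrm{KL}(\mathbf p\|q^{e^\omega})\Big].$$

The maximum is attained, $D$ is strictly increasing, and $0<D(\omega)\le\omega\log V$ (Lemma B.2). Given $r>0$, call two distinct temperatures $s,t$ *far* if $D(|\log(t/s)|)>r$, and *close* if $D(|\log(t/s)|)<r$.

**Theorem 4.3 (Recall is quantized).** *Let $r>0$.*

1. *Let $k\ge1$ be an integer with $D(w/k)<r<D(w/(k-1))$, where the second inequality is dropped for $k=1$. Then*
$$\lim_{L\to\infty}R_L(e^{-rL})=\frac1k .$$
2. *Let $t_1<\dots<t_n$ be temperatures, each pair far or close, and let $f\in[0,1]^n$. There are models $Q_L$ with $\liminf_L\beta_{e^{-rL}}(P\|Q_L^{t_i})\ge f_i$ for all $i$ if and only if*
$$\sum_{i\in A}f_i\le1\qquad\text{for every set $A$ of pairwise far temperatures.}$$

Since $D$ is strictly increasing, every value $1/k$ occurs for every target. Only the jump points $r=D(w/k)$ are not covered.

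The reason for the staircase is that each sequence is covered on an *interval* of temperatures, and $D$ limits the width of that interval. Training can move the interval separately for different sequences, but cannot widen it beyond this limit.

### 4.3 The PR-Curve at subexponential slopes

As $r\to0$ the staircase descends to zero, and a finer description applies. Let $\phi$ be the standard Gaussian density, and put
$$\Psi(h)=\int_{\mathbb R}\min(1,h\phi(z))\,dz,\qquad N=w\sigma\sqrt L .$$
The function $\Psi$ is increasing and concave. It equals $h$ exactly when $h\le\sqrt{2\pi}$, and $\Psi(h)\sim2\sqrt{2\log h}$ as $h\to\infty$.

**Theorem 4.4 (Optimal PR-Curve).** *Assume (M). For every sequence $\lambda_L\ge e^{-o(L)}$,*
$$R_L(\lambda_L)\sim\frac{\Psi(N/\lambda_L)}{N}.$$
*In particular, for every fixed $\lambda$,*
$$R_L(\lambda)\sim\frac{2}{\sigma\log(b/a)}\sqrt{\frac{\log L}{L}} .$$
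*The best worst-case Precision tends to $1$ if and only if $\liminf\lambda_L/N\ge1/\sqrt{2\pi}$.*

The optimal curve is that of a standard Gaussian against a flat density $1/N$. The target enters only through $\sigma$.

## 5. Training Models for Tunability

Each loss is minimized over all models. The proofs are in Appendix C.

### 5.1 Baseline methods

The *c-Div* loss of Verine et al. (2025), with parameter $\alpha>0$, includes NLL ($\alpha=1$) and their form of *GOLD* ($\alpha=\frac12$). For $\alpha\neq 1$ its gradient at a context is that of $\sum_yp(y)q(y)^{1-\alpha}/(\alpha-1)$. As is known for the $\alpha$-loss (Sypherd et al., 2022), the minimizer is $q(y)\propto p(y)^{1/\alpha}$. The population optimum is therefore the tempered target $P^\alpha$, so these losses only shift the temperature axis.

**Proposition 5.1 (Shifting is not enough).** *Let the target be i.i.d. with token law $p$, and put*
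$$D_0(w)=\inf_{s>0}\max\big(\mathrm{KL}(p\|p^s),\ \mathrm{KL}(p\|p^{se^w})\big).$$
*If $r<D_0(w)$, then for every $\alpha$ the worst-case Recall of the model $P^\alpha$ over $[a,b]$, at slope $e^{-rL}$, tends to $0$. Moreover:*

1. *$D_0(w)>D(w)$ whenever $p$ takes at least three distinct positive values.*
2. *For every $w>0$ there is a sequence of token laws, on growing vocabularies, with $D_0(w)\to\infty$ and $D(w)\to0$.*

### 5.2 From NLL to two-temperature NLL

Fix $\omega>0$ and a maximizer $\gamma$ in Definition 4.2. Fix $m$, and assign a base temperature $T=T(x_{\le m})>0$ to each prefix of length $m$. Define
$$\mathcal L_{\rm 2T}(Q)=-\mathbb E_{x\sim P}\Big[\log Q(x_{\le m})+\sum_{l>m}\Big((1-\gamma)\log Q^{T}_{<l}(x_l)+\gamma\log Q^{Te^\omega}_{<l}(x_l)\Big)\Big].$$

**Theorem 5.2 (Two temperatures attain the staircase).** *If $D(\omega)<r$, the minimizer $Q$ of $\mathcal L_{\rm 2T}$ satisfies, uniformly in $t>0$,*
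$$\beta_{e^{-rL}}(P\|Q^t)\ \ge\ P\big(T\le t\le Te^\omega\big)-o(1).$$

For the top step, take $T=a$ and $\omega=w$. The loss is then a weighted sum of the cross-entropies at the two ends of the interval.

### 5.3 From NLL to mixture NLL

Let $\mu$ be a probability measure with compact support in $(0,\infty)$. Define
$$\mathcal L_\mu(Q)=-\mathbb E_{x\sim P}\Big[\log\int Q^t(x)\,\mu(dt)\Big].$$
Its gradient is that of a reweighted NLL, where the detached weights are the posterior probabilities of $t$ given $x$. All temperatures use the same logits, and hence the same forward pass.

**Theorem 5.3 (The mixture attains the optimal PR-Curve).**

1. *For every $P\in\mathcal P(\mathcal V^L)$, there is exactly one model $Q_\mu$ with $\int Q_\mu^t\,\mu(dt)=P$. It is the unique minimizer of $\mathcal L_\mu$.*
2. *Assume (M), fix $\delta>0$, and let $\log t$ be uniform on $[\log a-\delta,\log b+\delta]$ under $\mu$. For every sequence $\lambda_L\ge e^{-o(L)}$,*
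$$\min_{t\in[a,b]}\beta_{\lambda_L}(P\|Q_\mu^t)\ \ge\ \Big(\frac{w}{w+2\delta}-o(1)\Big)\frac{\Psi(N/\lambda_L)}{N}.$$

The loss does not depend on $\lambda$. One model is therefore nearly optimal along this whole part of the PR-Curve.

## 6. Conclusion

Changing the loss can enlarge the usable temperature range well beyond what NLL or *c-Div* provide, up to a limit given by $D$. Past that limit, temperatures must divide the target among themselves, although each can keep perfect Precision.

These results concern unrestricted models and population losses, and the repair in Theorem 4.1 uses the target. The upper bounds apply to every architecture. Whether a finite network trained on finite data approaches them is not addressed here.

## References

- Algoet (1994). The strong law of large numbers for sequential decisions under uncertainty. *IEEE Trans. Inf. Theory*.
- Bakry, Ledoux (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*
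- Basu, Ramachandran, Keskar, Varshney (2021). Mirostat. *ICLR*.
- Berry (1994). Estimating discrete-choice models of product differentiation. *RAND J. Econ.*
- Breiman (1957; correction 1960). The individual ergodic theorem of information theory. *Ann. Math. Statist.*
- Caccia et al. (2020). Language GANs falling short. *ICLR*.
- Clarke, Barron (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inf. Theory*.
- Comsa, Shanahan (2025). Does it make sense to speak of introspection in large language models? Preprint.
- Galichon, Hsieh (2019). A model of decentralized matching markets without transfers. Preprint.
- Galichon, Salanié (2022). Cupid's invisible hand. *Rev. Econ. Stud.*
- Hall, Heyde (1980). *Martingale Limit Theory and Its Application*.
- La Rosa (2026). Temperature fragility and the conditional benefits of truncation sampling. arXiv:2609.15476.
- Mattei, Loureiro (2026). The well-tempered classifier. arXiv:2602.14862.
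- Melbourne, Roberto (2023). Transport-majorization to analytic and geometric inequalities. *J. Funct. Anal.*
- Orly, Shem-Ur, Oz (2026). One temperature to rule them all? arXiv:2611.13077.
- Sajjadi et al. (2018). Assessing generative models via precision and recall. *NeurIPS*.
- Shayevitz, Feder (2011). Optimal feedback communication via posterior matching. *IEEE Trans. Inf. Theory*.
- Sypherd et al. (2022). A tunable loss function for robust classification. *IEEE Trans. Inf. Theory*.
- Verine, Le Bronnec, Zheng, Allauzen, Chevaleyre, Negrevergne (2025). Improving diversity in language models: when temperature fails, change the loss. *ICML*; arXiv:2508.09654.
- Wu, Mirhoseini, Tambe (2025). On the role of temperature sampling in test-time scaling. Preprint.
- Zhang, Kailkhura, Han (2020). Mix-n-Match. *ICML*.

## A. Preliminary lemmas

The map $(q,t)\mapsto q^t$ is continuous and preserves supports, and $(q^s)^t=q^{st}$. Write $\mathrm{Hel}(p,q)=1-\sum_y\sqrt{p(y)q(y)}$, and recall that $\mathrm{Hel}\le\mathrm{KL}$.

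**Lemma A.1 (Dependence on temperature).**

*(a) If $Q(x)>0$, the first two derivatives of $\tau\mapsto\log Q^{1/\tau}(x)$ are*
$$\frac1\tau\sum_l\big(\log Q^{1/\tau}_{<l}(x_l)+H(Q^{1/\tau}_{<l})\big)\qquad\text{and}\qquad-\frac1{\tau^2}\sum_l v(Q^{1/\tau}_{<l}).$$
*In particular, this function is concave.*

*(b) For $s\ge1$, $\;q^s(y)\ge V^{-\log s}q(y)$.*

*(c) Let $\zeta=1/((2+\log V)\sqrt L)\le\frac12$. Then $\;Q^t(x)\le\frac5\zeta\int_{\log t-\zeta}^{\log t+\zeta}Q^{e^u}(x)\,du$.*

*Proof.* Part (a) is the usual differentiation of a log-partition function. Part (b) follows from $q(y)^{1/s}\ge q(y)$ and $\sum_yq(y)^{1/s}\le V^{1-1/s}\le V^{\log s}$.

For (c), assume $Q(x)>0$. Under $y\sim q$, the event $-\log q(y)>\log V+z$ has probability at most $e^{-z}$. Hence $v(q)\le(1+\log V)^2+1\le(2+\log V)^2$.

Put $g(s)=\log Q^{t/(1+s)}(x)$. By (a), $-g''\le4/\zeta^2$ on $[-\zeta/2,\zeta/2]$. On a half of this interval where $g'(0)s\ge0$, we get $g(s)\ge g(0)-\frac12$. The map $u=\log t-\log(1+s)$ sends that half to a subinterval of the integration range, of length at least $2\zeta/5$. Finally, $\frac25e^{-1/2}>\frac15$. ∎

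**Lemma A.2 (Capped inversion).** *Let $\mu$ be a probability measure with compact support in $(0,\infty)$, and put $m_q=\int q^t\mu(dt)$.*

*(a) Let $q\in\mathcal P(\mathcal V)$ and $c\in[0,\infty)^{\mathcal V}$ with $\sum_yc_y\ge1$. There is $\tilde q\in\mathcal P(\mathcal V)$ with $m_{\tilde q}\le c$ such that, for each $y$, either $m_{\tilde q}(y)=c_y$ or $\tilde q^t(y)\ge q^t(y)$ for all $t>0$.*

*(b) The map $q\mapsto m_q$ is a bijection of $\mathcal P(\mathcal V)$.*

*Proof.* Let $U(z)=\int t\log\sum_ye^{z_y/t}\,\mu(dt)$. Then $\nabla U(z)=m_{\mathrm{softmax}(z)}$ and $U(z)\ge\max z$.

(a) Suppose first that $q$ and $c$ are positive and $\sum c_y>1$. On the set $\{z\le\log q\}$ all coordinates are nonpositive, and
$$U(z)-\langle c,z\rangle\ \ge\ \sum_yc_y(\max z-z_y)+\Big(\sum_yc_y-1\Big)|\max z| .$$
So the left side has a minimizer $z$ on this set. Put $\tilde q=\mathrm{softmax}(z)$. The optimality conditions give $m_{\tilde q}(y)\le c_y$, with equality if $z_y<\log q(y)$. If instead $z_y=\log q(y)$, then $\tilde q^t(y)\ge q^t(y)$ for all $t$, because the other logits have not increased.

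In general, approximate $(q,c)$ by such pairs. Pass to a subsequence along which $\tilde q$ converges and each $y$ keeps the same alternative. Both alternatives survive the limit.

(b) For surjectivity, apply (a) with $c$ a probability vector. For injectivity, note that $m_q$ has the same support as $q$. On a fixed support, $U$ is strictly convex modulo constant shifts, so its gradient determines $q$. ∎

**Lemma A.3 (Stability of varentropy).** *For every $\varepsilon>0$ there is $\eta>0$, independent of $L$, with the following property. If*
$$\Big|\frac1L\sum_lv(p_l)-\sigma^2\Big|\le\eta,\qquad\frac1L\sum_l\mathrm{Hel}(p_l,q_l)\le\eta,\qquad|\log s|\le\eta,$$
*then $\big|\frac1L\sum_lv(q_l^s)-\sigma^2\big|\le\varepsilon\sigma^2$.*

*Proof.* By compactness there is $\eta_0>0$ such that $|v(q^s)-v(p)|\le\varepsilon\sigma^2/2$ whenever $\mathrm{Hel}(p,q)\le\eta_0$ and $|\log s|\le\eta_0$. The Hellinger condition fails for at most a fraction $\eta/\eta_0$ of the indices, and $v$ is bounded. Take $\eta$ small. ∎

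The next lemma is a known consequence of Gaussian isoperimetry (Bakry and Ledoux, 1996; see also Melbourne and Roberto, 2023). We include a proof.

**Lemma A.4.** *If $g>0$ satisfies $(\log g)''\le-1$ on a compact interval, then $\int\min(1,g)\le\Psi(\int g)$.*

*Proof.* Put $h=\int g$ and $\rho=g/h$. Let $F$ and $\Phi$ be the distribution functions of $\rho$ and $\phi$. At an interior point $y$, put $k=(\log\rho)'(y)$ and $z=\Phi^{-1}(F(y))$. Integrating $\rho(y+s)\le\rho(y)e^{ks-s^2/2}$ over $s<0$ and over $s>0$ gives
$$\Phi(z)\le\rho(y)\frac{\Phi(-k)}{\phi(-k)},\qquad\Phi(-z)\le\rho(y)\frac{\Phi(k)}{\phi(k)} .$$
The ratio $\Phi/\phi$ is increasing. Use the first inequality if $-k\le z$, and the second otherwise. In both cases $\rho(y)\ge\phi(z)$. Therefore
$$\int\min(1,g)=\int\min(1/\rho,h)\,dF\le\int\min(1/\phi(z),h)\,\phi(z)\,dz=\Psi(h).\qquad∎$$

## B. Proofs of the results in Section 4

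The lower bounds below use Theorems 5.2 and 5.3. Their proofs in Appendix C rely only on Appendix A and Lemmas B.1 and B.2.

### B.1 Proof of Theorem 4.1

**Lemma B.1.** *Let $P,Q$ be arbitrary, let $\mu$ be as in Lemma A.2, and let $K\ge1$. There is a model $\tilde Q$ whose mixture $M=\int\tilde Q^t\mu(dt)$ satisfies $M\le KP$, and for which every sequence $x$ is*

- *saturated, meaning $M(x)=KP(x)$, or*
- *dominating, meaning $\tilde Q^t(x)\ge Q^t(x)$ for all $t>0$.*

*Proof.* We define the conditionals of $\tilde Q$ by induction, maintaining these properties for all prefixes. The empty prefix is dominating.

Let $x$ be a prefix. If $M(x)=0$, choose the next conditional arbitrarily. In this case $P(x)=0$ if $x$ is saturated, and $Q(x)=0$ if $x$ is dominating, so the extensions inherit the property.

If $M(x)>0$, apply Lemma A.2(a) to $q=Q(\cdot\mid x)$, with the posterior $\tilde Q^t(x)\mu(dt)/M(x)$ and the caps $c_y=KP(xy)/M(x)$. The caps sum to $KP(x)/M(x)\ge1$. Let $\tilde Q(\cdot\mid x)$ be the resulting $\tilde q$. Then
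$$M(xy)=M(x)\,m_{\tilde q}(y)\le KP(xy).$$
If $x$ is saturated, the caps sum to $1$, so every extension is saturated. If $x$ is dominating, Lemma A.2(a) makes each extension saturated or dominating. ∎

To prove the theorem, take $K=1/\varepsilon$, and let $\log t$ be uniform on $[\log a-\frac12,\log b+\frac12]$ under $\mu$. The saturated sequences have $P$-mass at most $1/K=\varepsilon$. Every other sequence contributes at least as much to the Recall of $\tilde Q^t$ as to that of $Q^t$. This proves the first claim.

For $t\in[a,b]$, Lemma A.1(c) gives
$$\tilde Q^t\le\frac{5(w+1)}{\zeta}M\le\frac{5(w+1)}{\zeta\varepsilon}P,$$
which is the second claim. ∎

### B.2 Proof of Theorem 4.3

For fixed $\omega$, let $d_\gamma(p)$ denote the inner minimum in Definition 4.2.

**Lemma B.2.**

*(a) The minimum has a unique minimizer $q=q_\gamma(p)$. With $\nu=\gamma e^{-\omega}/(1-\gamma+\gamma e^{-\omega})$, it is characterized by*
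$$p=(1-\nu)\,q+\nu\,q^{e^\omega}. \tag{2}$$

*(b) The functions $A_\gamma(p)=\mathrm{KL}(p\|q)$ and $B_\gamma(p)=\mathrm{KL}(p\|q^{e^\omega})$ are bounded and jointly continuous in $(\gamma,p)$. The corresponding log-likelihood ratios have uniformly bounded second moments under $p$.*

*(c) The maximum defining $D(\omega)$ is attained, and every maximizer satisfies $\mathbb EA_\gamma(\mathbf p)=\mathbb EB_\gamma(\mathbf p)=D(\omega)$.*

*(d) $D$ is strictly increasing, and $0<D(\omega)\le\omega\log V$.*

*Proof.* (a) A minimizer exists by lower semicontinuity. Its support contains that of $p$. The supports are equal, since removing extra tokens would lower both divergences. Stationarity in the logits reads
$$(1-\gamma)(q-p)+\gamma e^{-\omega}(q^{e^\omega}-p)=0,$$
which is (2). By Lemma A.2(b), this equation has a unique solution.

(b) Uniqueness in (2) and compactness make $q_\gamma(p)$ jointly continuous. Both $q(y)$ and $q^{e^\omega}(y)$ are at most $q(y)^{e^{-\omega}}$, so (2) gives $p(y)\le q(y)^{e^{-\omega}}$. Hence
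$$-\log q(y)\le-e^\omega\log p(y),\qquad-\log q^{e^\omega}(y)\le-\log p(y)+\log V .$$
These bounds control the terms where $p(y)\to0$, and (b) follows.

(c) The function $\gamma\mapsto\mathbb Ed_\gamma(\mathbf p)$ is continuous. It is positive, because $d_\gamma(p)=0$ forces $p=p^{e^\omega}$, that is, $v(p)=0$. The competitors $q=p$ and $q=p^{e^{-\omega}}$ show that it tends to $0$ at both ends of $(0,1)$. So it has a maximizer $\gamma$.

For any $\gamma'$, the competitor $q_{\gamma'}$ gives
$$0\le\mathbb Ed_\gamma-\mathbb Ed_{\gamma'}\le(\gamma-\gamma')\,\mathbb E[B_{\gamma'}-A_{\gamma'}].$$
Letting $\gamma'\to\gamma$ from each side yields $\mathbb EA_\gamma=\mathbb EB_\gamma$.

(d) Positivity was just shown. The upper bound follows from the competitor $q=p$ and Lemma A.1(b).

Let $\mathbf q=q_\gamma(\mathbf p)$ for a maximizer $\gamma$. By (2), $v(\mathbf q)>0$ whenever $v(\mathbf p)>0$. So $\tau\mapsto\mathbb E\,\mathrm{KL}(\mathbf p\|\mathbf q^{1/\tau})$ is strictly convex, by Lemma A.1(a). It equals $D(\omega)$ at $\tau=e^{-\omega}$ and at $\tau=1$, and is therefore smaller in between. Given $\omega'<\omega$, choose $1<s<e^{\omega-\omega'}$. The competitor $\mathbf q^s$ shows that $D(\omega')<D(\omega)$. ∎

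**Lemma B.3 (Far temperatures cover disjoint sets).** *If $t_1,\dots,t_k$ are pairwise far, then $\sup_Q\sum_i\beta_{e^{-rL}}(P\|Q^{t_i})\le1+o(1)$.*

*Proof.* Choose $r'>r$ for which all pairs are still far, and let $C_i=\{x:Q^{t_i}(x)\ge e^{-r'L}P(x)\}$. Then
$$\beta_{e^{-rL}}(P\|Q^{t_i})\le P(C_i)+e^{-(r'-r)L}.$$
It suffices to show that $P(C_i\cap C_j)\to0$, uniformly in $Q$, for $t_i<t_j$.

Let $\omega=\log(t_j/t_i)$, and let $\gamma$ attain $D(\omega)$. Define the truncated token loss and its optimal value by
$$\ell_n(q,y)=\min\big(n,\ -(1-\gamma)\log q(y)-\gamma\log q^{e^\omega}(y)\big),\qquad G_n(p)=\min_q\sum_yp(y)\ell_n(q,y).$$
Each $G_n$ is continuous. The objectives are continuous in $q$ on a compact set and increase with $n$, so $G_n(p)\uparrow H(p)+d_\gamma(p)$. Since $D(\omega)>r'$, we can fix $n$ with $\mathbb EG_n(\mathbf p)>\mathbb EH(\mathbf p)+r'$.

Under $P$, the conditional mean of $\ell_n(Q^{t_i}_{<l},x_l)\in[0,n]$ is at least $G_n(P_{<l})$. The centered terms form a martingale of variance at most $n^2L$. By (1), with probability tending to $1$ uniformly in $Q$,
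$$(1-\gamma)\log\frac{P(x)}{Q^{t_i}(x)}+\gamma\log\frac{P(x)}{Q^{t_j}(x)}\ \ge\ \log P(x)+\sum_l\ell_n(Q^{t_i}_{<l},x_l)\ >\ r'L .$$
This excludes $x\in C_i\cap C_j$. ∎

**Upper bounds.** For part 1 with $k\ge2$, apply Lemma B.3 to the temperatures $ae^{jw/(k-1)}$, $0\le j<k$. For $k=1$ the bound is trivial. Necessity in part 2 is Lemma B.3 itself.

**Lower bounds.** The entropy rate in (1) is positive, so the largest probability of a prefix of length $m$ tends to $0$. Hence the law of $T(x_{\le m})$ can approximate any finitely supported law.

For part 1, take $\omega=w/k$, and let $T$ be nearly uniform on $\{ae^{j\omega}:0\le j<k\}$. Theorem 5.2 gives $\liminf R_L(e^{-rL})\ge1/k$.

For part 2, choose $\omega$ with $D(\omega)<r$ and $\omega\ge|\log(t_i/t_j)|$ for every close pair. We use the standard weighted coloring of a partial order. Let $g_i$ be the largest $f$-weight of a pairwise far set whose members are all below $t_i$ and far from it. The empty set is allowed. Put $I_i=[g_i,g_i+f_i)$. The hypothesis gives $I_i\subseteq[0,1)$.

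If $t_j<t_i$ are far, then $g_i\ge g_j+f_j$, so $I_i$ and $I_j$ are disjoint. For each $\xi\in[0,1)$, the set $\{t_i:\xi\in I_i\}$ is therefore pairwise close. Let $T(\xi)$ be its least element, or $t_1$ if it is empty. The set lies in $[T(\xi),T(\xi)e^\omega]$. For uniform $\xi$, the event $T\le t_i\le Te^\omega$ thus has probability at least $f_i$.

Approximate this law by prefixes, apply Theorem 5.2, and let $m$ grow slowly with $L$. ∎

### B.3 Proof of Theorem 4.4

The lower bound follows from Theorem 5.3 by letting $\delta\to0$. The two consequences follow from the stated properties of $\Psi$.

For the upper bound, write $\lambda=\lambda_L$. If $\lambda>N$, the claimed value is $1/\lambda$, and $\beta_\lambda\le1/\lambda$ always holds. So assume $\lambda\le N$. Then $\Psi(N/\lambda)/N\ge1/N$, and additive errors $o(L^{-1/2})$ are negligible. All estimates below are uniform in $Q$.

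Let $I=[\log a,\log b]$. For $x\sim P$, put $f(u)=Q^{e^u}(x)/P(x)$. Then $\mathbb Ef(u)\le1$, and
$$\min_{t\in[a,b]}\beta_\lambda(P\|Q^t)\le\frac1w\,\mathbb E\int_I\min(1,f/\lambda)\,du. \tag{3}$$
By Lemma A.1(a), $I_x=\{u\in I:f(u)\ge\lambda/L\}$ is a closed interval, possibly empty. Its complement contributes at most $1/L$ to (3).

**Step 1: a good event.** Fix $\varepsilon\in(0,1)$, and take $\eta$ from Lemma A.3. Choose a grid in $I$ of $O(L)$ points, with mesh at most $1/L$, that contains both endpoints. Call $x$ *good* if:

- (i) $|\frac1L\sum_lv(P_{<l})-\sigma^2|\le\eta$;
- (ii) $\max_If\le L^2$;
- (iii) every grid point $u$ with $f(u)\ge\lambda/(LV)$ satisfies $\sum_l\mathrm{Hel}(P_{<l},Q^{e^u}_{<l})\le\eta L$.

Condition (i) fails with probability $o(L^{-1/2})$, by (M). Lemma A.1(c) gives $\mathbb E\max_If=O(\sqrt L)$, so (ii) fails with probability $O(L^{-3/2})$.

For (iii), successive conditioning and the inequality $(1-z)e^z\le1$ give
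$$\mathbb E\Big[\sqrt{f(u)}\,\exp\sum_l\mathrm{Hel}(P_{<l},Q^{e^u}_{<l})\Big]\le1 .$$
By Markov's inequality and a union bound, (iii) fails with probability $O(L)\sqrt{LV/\lambda}\,e^{-\eta L}$, which is exponentially small. So the sequences that are not good contribute $o(L^{-1/2})$ to (3).

**Step 2: curvature.** Let $x$ be good, with $I_x$ of positive length, and let $L\ge1/\eta$. For $u\in I_x$, the next grid point $u'\ge u$ satisfies $f(u')\ge f(u)/V$, by Lemma A.1(b). Conditions (i) and (iii) and Lemma A.3 then give
$$\sum_lv(Q^{e^u}_{<l})\ge\kappa^2,\qquad\text{where }\kappa=\sigma\sqrt{(1-\varepsilon)L}.$$
In the variable $\tau=e^{-u}$, the set $I_x$ is an interval $[\tau_0,\tau_1]$ on which $(\log f)''\le-\kappa^2/\tau_1^2$. Comparing the midpoint with the endpoints and using (ii), we get
$$\frac{\kappa^2(\tau_1-\tau_0)^2}{8\tau_1^2}\le\log\frac{L^3}{\lambda}=o(L).$$
Hence $\tau_1/\tau_0\le1+\varepsilon$ for large $L$.

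**Step 3: Gaussian comparison.** Put $y=\kappa\tau/\tau_1$. On $I_x$ we have $(\log f)_{yy}\le-1$ and $dy/\kappa\le|du|\le(1+\varepsilon)\,dy/\kappa$. Lemma A.4 gives
$$\int_{I_x}\min(1,f/\lambda)\,du\le\frac{1+\varepsilon}{\kappa}\,\Psi\Big(\frac\kappa\lambda\int_If\,du\Big).$$
Since $\mathbb E\int_If\le w$ and $\kappa w\le N$, Jensen's inequality bounds (3) by
$$\frac{1+\varepsilon}{\sqrt{1-\varepsilon}}\cdot\frac{\Psi(N/\lambda)}{N}+o(L^{-1/2}).$$
Let $\varepsilon\to0$. ∎

## C. Proofs of the results in Section 5

### C.1 Proof of Proposition 5.1

At temperature $t$, the model $P^\alpha$ generates i.i.d. tokens from $p^{\alpha t}$. If $r<D_0(w)$, then $\mathrm{KL}(p\|p^{\alpha t})>r$ for $t=a$ or for $t=b$. By the law of large numbers, the Recall at that temperature tends to $0$.

The function $\tau\mapsto\mathrm{KL}(p\|p^{1/\tau})$ is convex and minimal at $\tau=1$. So the infimum defining $D_0$ is attained at some $s\in[e^{-w},1]$, and
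$$D_0(w)\ge\min_{\pm}\mathrm{KL}(p\|p^{e^{\pm w/2}}). \tag{4}$$

*Part 1.* Suppose $D_0(w)\le D(w)$. Then $p^s$ attains $d_\gamma(p)$ for a maximizing $\gamma$, so it satisfies (2). Dividing by $p(y)$, we find constants $c_1,c_2>0$ with
$$1=c_1\,p(y)^{1/s-1}+c_2\,p(y)^{e^{-w}/s-1}\qquad\text{on the support of }p .$$
The right side is a strictly convex function of $\log p(y)$. So $p$ takes at most two positive values.

*Part 2.* For large $n$, put $\epsilon=1/\log^2n$. Give mass $\epsilon$ to one head token, spread mass $1-2\epsilon$ evenly over $n$ body tokens, and spread mass $\epsilon$ evenly over $n^2$ tail tokens.

Fix $t\ne1$. Comparing the body with the head if $t<1$, and with the tail if $t>1$, gives
$$p^t(\text{body})\le n^{-|1-1/t|}\epsilon^{-1/t}\to0 .$$
Since $p(\text{body})\to1$, we have $\mathrm{KL}(p\|p^t)\to\infty$. By (4), $D_0(w)\to\infty$.

Now let $q$ have logit $0$ on the head and body, and logit $-2e^w\log n$ on the tail. For $t\in[1,e^w]$, its normalizing constant is at most $n+2$. Since $H(p)\ge\log n$,
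$$\mathrm{KL}(p\|q^t)\le\log(n+2)+2\epsilon e^w\log n-\log n\to0 .$$
Hence $D(w)\to0$. ∎

### C.2 Proof of Theorem 5.2

The loss separates over contexts. By Lemma B.2(a), its minimizer has $Q_{<l}=P_{<l}$ for $l\le m$, and $Q^T_{<l}=q_\gamma(P_{<l})$ for $l>m$.

Draw $x\sim P$, and consider $\log(P(x)/Q^t(x))$ at $t=T$ and at $t=Te^\omega$. The first $m$ tokens contribute $O(1)$. The other terms have conditional means $A_\gamma(P_{<l})$ and $B_\gamma(P_{<l})$ respectively, and bounded conditional variances, by Lemma B.2(b). By (1) and Lemma B.2(c), both log-ratios, divided by $L$, converge in probability to $D(\omega)<r$.

So, with probability $1-o(1)$, the inequality $Q^t(x)\ge e^{-rL}P(x)$ holds at both ends of $[T,Te^\omega]$. By the concavity in Lemma A.1(a), it then holds on the whole interval. For every $t$ in that interval, $x$ contributes its full mass $P(x)$ to the Recall. ∎

### C.3 Proof of Theorem 5.3

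*Part 1.* Lemma B.1 with $K=1$ gives a model whose mixture is $P$.

For uniqueness, let $x$ be a prefix with $P(x)>0$. The earlier conditionals determine the posterior of $t$ given $x$. The mixture of the next conditional under this posterior must equal $P(\cdot\mid x)$, so Lemma A.2(b) determines that conditional. Prefixes with $P(x)=0$ have probability zero under the model.

Finally, $\mathcal L_\mu(Q)$ equals the entropy of $P$ plus $\mathrm{KL}(P\|\int Q^t\mu(dt))$, so $Q_\mu$ is its unique minimizer.

*Part 2.* Write $Q=Q_\mu$ and $\lambda=\lambda_L$, and put
$$\kappa=\sigma\sqrt L,\qquad N'=(w+2\delta)\kappa,\qquad h_L=N'/\lambda .$$
Since $\Psi$ is increasing, it suffices to prove the lower bound $(1-o(1))\Psi(h_L)/N'$.

**Step 1: local expansion.** Let $t=t_L$ be any sequence with $\log t\in[\log a-\delta/2,\log b+\delta/2]$, and draw $x\sim Q^t$. Because the sequence is arbitrary, the estimates in Steps 1 and 2 are uniform over such $t$.

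By Lemma A.1(c) and part 1, $Q^t\le C\sqrt L\,P$ for a constant $C$ and all large $L$. Together with (M), this gives $\frac1L\sum_lv(P_{<l})\to\sigma^2$ in probability. By the chain rule, it also gives
$$\mathbb E\sum_l\mathrm{Hel}(P_{<l},Q^t_{<l})\le\mathrm{KL}(Q^t\|P)=O(\log L).$$

Define the concave function $\Lambda(s)=\log Q^{t/(1+s/\kappa)}(x)-\log Q^t(x)$ for $s>-\kappa$. By Lemmas A.1(a) and A.3, for every deterministic $A=o(\kappa)$,
$$\sup_{|s|\le A}|\Lambda''(s)+1|\to0\quad\text{in probability.} \tag{5}$$

The slope
$$Z=\Lambda'(0)=\kappa^{-1}\sum_l\big(\log Q^t_{<l}(x_l)+H(Q^t_{<l})\big)$$
is a sum of martingale differences. Their conditional variances sum to $-\Lambda''(0)$, which tends to $1$ in probability. Their conditional third absolute moments sum to $O(L/\kappa^3)\to0$, because $\sum_yq(y)|\log q(y)|^3$ is bounded on the simplex. Under these two conditions, the martingale central limit theorem (Hall and Heyde, 1980, Chapter 3) gives $Z\Rightarrow\mathcal N(0,1)$.

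**Step 2: the density ratio.** By part 1 and a change of variable,
$$\frac{N'P(x)}{Q^t(x)}=\int e^{\Lambda(s)}\frac{ds}{1+s/\kappa}.$$
The range of integration contains $[-c\kappa,c\kappa]$ for some $c>0$, and $1+s/\kappa$ is bounded away from $0$ on the whole range.

Fix $A>0$. By (5), the integral over $[-A,A]$ equals $(1+o_p(1))\int_{-A}^Ae^{Zs-s^2/2}ds$. Suppose that $|Z|\le A/8$ and that $\Lambda''\le-\frac12$ on $[-A,A]$. Then $\Lambda(\pm A)\le-A^2/8$, and concavity gives $\Lambda(s)\le-A|s|/8$ for $|s|\ge A$. The rest of the integral is then $O(e^{-A^2/8}/A)$.

Since $Z$ is tight, letting $L\to\infty$ and then $A\to\infty$ yields
$$\frac{N'P(x)}{Q^t(x)}=\frac1{\phi(Z)}+o_p(1). \tag{6}$$

**Step 3: Recall.** Let $t_*\in[a,b]$ be any sequence of temperatures. By passing to a subsequence, we may assume that $h_L\to h\in[0,\infty]$.

Suppose $h<\infty$. Applying (6) with $t=t_*$ gives
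$$\lambda\,\beta_\lambda(P\|Q^{t_*})=\mathbb E_{x\sim Q^{t_*}}\min\Big(1,\frac{\lambda P(x)}{Q^{t_*}(x)}\Big)\ \longrightarrow\ \int\min\Big(1,\frac1{h\phi(z)}\Big)\phi(z)\,dz=\frac{\Psi(h)}h ,$$
where the limit is read as $1$ if $h=0$. The quantity $\lambda\Psi(h_L)/N'=\Psi(h_L)/h_L$ has the same positive limit, which proves the bound in this case.

Suppose $h=\infty$. Fix $\varepsilon\in(0,1)$ and put $A=(1-\varepsilon)\sqrt{2\log h_L}$. Then $A\to\infty$, and $A=o(\kappa)$ because $\lambda\ge e^{-o(L)}$.

Take any $t$ with $|\log(t/t_*)|\le A/\kappa$. Then $t_*=t/(1+s/\kappa)$ with $|s|\le(1+o(1))A$. Under $Q^t$, equations (5) and (6) give
$$\log\frac{Q^{t_*}(x)}{\lambda P(x)}=\log h_L+\Lambda(s)-\log\frac{N'P(x)}{Q^t(x)}\ \ge\ \log h_L-(1+o_p(1))\frac{A^2}2-O_p(A).$$
The right side is positive with probability tending to $1$, uniformly in $t$. These temperatures have $\mu$-mass $2A/N'$. Using part 1 once more,
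$$\beta_\lambda(P\|Q^{t_*})\ge P\big(Q^{t_*}\ge\lambda P\big)=\int Q^t\big(Q^{t_*}\ge\lambda P\big)\,\mu(dt)\ge(1-o(1))\frac{2A}{N'} .$$
Since $2A\sim(1-\varepsilon)\Psi(h_L)$ and $\varepsilon$ is arbitrary, the bound follows. ∎
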